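\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\lP}{\underline P}
\newcommand{\uP}{\overline P}
\newcommand{\lp}{\underline p}
\newcommand{\up}{\overline p}
\newcommand{\hT}{\widehat\Theta}

\begin{document}

\title{\large\bf Cone-Constrained Zero-Sum Stochastic Linear-Quadratic Games for\\ Scalar Jump-Diffusions: Riccati Solvability without Convexity}
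\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider a zero-sum stochastic linear-quadratic (SLQ) game for a scalar jump-diffusion with bounded random coefficients, in which each control takes values in a closed cone. We assume uniform coercivity: from the zero state and against the zero control, each player's loss dominates a positive multiple of that player's control energy. Neither the cones nor the losses need be convex. We prove that the indefinite extended stochastic Riccati equations with jumps (IESREJs) then have exactly one bounded solution lying between the values of the two one-player problems. Conversely, uniform coercivity is necessary for solvability on all closed subcones and for all nearby control weights. The solution is the value of the game in which the maximizer commits to a feedback gain. Under the Isaacs condition it yields a closed-loop saddle point with square-integrable controls. For convex cones and under uniform convexity--concavity, it yields the feedback form of the open-loop saddle point. This removes the sign, size, nondegeneracy and decoupling conditions in a theorem of Tang, Li and Xiong. The main tool is a M\"obius transformation that turns a solution into a family of strict supersolutions.

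\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$. It carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times U_0$, with $U_0$ a Borel set in a Euclidean space. The intensity of $N$ is $\nu(dz)dt$ with $\nu$ $\sigma$-finite, and $\widetilde N$ is the compensated measure. We use the augmented natural filtration $\{\mathcal F_t\}$ of $(W,N)$.

An \emph{initial pair} $(t,\xi)$ consists of $t\in[0,T]$ and a bounded $\mathcal F_t$-measurable real random variable $\xi$. The scalar state solves
\begin{equation}\label{state}
dX=b(X,u)\,dr+\sigma(X,u)^\top dW+\int_{U_0}\gamma(X(r-),u,z)\,\widetilde N(dr,dz),\qquad X(t)=\xi,
\end{equation}
where $u=(u_1,u_2)\in\RR^{d_1}\times\RR^{d_2}$ and
\[
b(x,u)=Ax+B^\top u,\qquad \sigma(x,u)=Cx+D^\top u,\qquad \gamma(x,u,z)=E(z)x+F(z)^\top u .
\]
For $k=1,2$, let $\Pi_k\subseteq\RR^{d_k}$ be a nonempty closed set with $\lambda\Pi_k\subseteq\Pi_k$ for all $\lambda\ge0$. These cones need not be convex. Player $k$ chooses from the set $\cU_k^t$ of $\Pi_k$-valued, predictable, square-integrable processes on $[t,T]$. Player 1 minimizes and Player 2 maximizes
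\[
J(t,\xi;u_1,u_2)=\EE\Big[\int_t^T\ell(X,u)\,dr+GX(T)^2\Big],\qquad \ell(x,u)=Qx^2+2xS^\top u+u^\top Ru .
\]

\medskip
\noindent\textbf{Problem (C-ZLQJ).} Given $(t,\xi)$, determine the value of this game and find saddle points in feedback form.
\medskip

The theory of zero-sum stochastic differential games goes back to Fleming and Souganidis \cite{FS}. Unconstrained SLQ games were treated by Mou and Yong \cite{MY} and by Sun and Yong \cite{SY}. For deterministic coefficients, Sun \cite{Sun} solved the game Riccati equation under a uniform convexity--concavity condition, by comparing it with the equations of the two one-player problems.

With random coefficients the Riccati equation becomes a backward stochastic differential equation (BSDE). For one player, no constraints and standard weights, it was solved by Tang \cite{Tang}, and with jumps by Zhang, Dong and Meng \cite{ZDM}. Uniform convexity of the cost is also sufficient. This is due to Sun, Xiong and Yong \cite{SXY}; for jumps see Ding, Wen, Xiong and Zhang \cite{DWXZ} and Ma, Liu and Meng \cite{MLM}.

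A cone constraint on a scalar system leads to two Riccati equations, one for each sign of the state. One-player problems of this kind with nonnegative weights were studied by Hu and Zhou \cite{HZ}, Czichowsky and Schweizer \cite{CS}, Hu, Shi and Xu \cite{HSX}, and Shi and Xu \cite{SX}. Li, Wei and Zheng \cite{LWZ} reduce certain indefinite problems to definite ones by a relaxed compensator. For games with regime switching and convex cones, Zhang and Xu \cite{ZX} obtain solvability when the noise is nondegenerate and the control weights are sufficiently large. They point out that the logarithmic transformation used for one player is not available in a game.

The closest work is that of Tang, Li and Xiong \cite{TLX}, who introduced the IESREJs for $d=1$, $S=0$, finite $\nu$ and convex cones. Write $D_k,F_k,R_{kl}$ for the blocks of $D,F,R$ belonging to the players. Their feedback theorem \cite[Theorem 4.1]{TLX} presupposes a positive solution. It also requires $Q\ge0$, uniformly positive $G$ and $R_{11}$, a sufficiently negative $R_{22}$, and nondegenerate control noise. Their existence theorem \cite[Theorem 5.1]{TLX} requires in addition
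\begin{equation}\label{dec}
F_2=0,\qquad R_{12}=0,\qquad D_1D_2^\top=0,
\end{equation}
so that the players separate in the Hamiltonian. Solvability under uniform convexity--concavity alone is left open there.

We settle that question under a weaker hypothesis, the uniform coercivity condition (UC) of Section \ref{s3}. With constant zero, (UC) is necessary for the existence of an open-loop saddle point, and it allows losses that are not convex. Our contributions, all for a scalar state and under the boundedness Assumption \ref{A1}, are as follows.

First, (UC) implies that the IESREJs have exactly one bounded solution between the two one-player values. Moreover, (UC) is equivalent to their solvability for all closed subcones and all nearby weights $R$ (Theorem \ref{solv}). Second, under (UC) this solution is the value of the game in which Player 2 commits to a feedback gain. No Isaacs condition is needed for this. Third, if the Isaacs condition also holds, the pointwise saddle points of the Hamiltonians form a closed-loop saddle point with square-integrable controls. For convex cones and under uniform convexity--concavity, they represent the open-loop saddle point (Theorem \ref{main}).

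The existence proof combines known devices: the double approximation of \cite{ZX,TLX}, the one-player bounds of \cite{Sun}, a perturbation of $R$ as in \cite{MLM}, and Kobylanski's monotone stability argument \cite{Kob}. Uniqueness and admissibility are harder, because without convexity the energies of the two players could cancel in $J$. We use the rescaling $(u_1,u_2)\mapsto(\lambda u_1,u_2/\lambda)$, which preserves both cones and the interaction between the players. On Riccati solutions it acts as a M\"obius transformation that fixes two one-player barriers (Lemmas \ref{alg} and \ref{super}). We have not seen this argument elsewhere.

Section \ref{s2} fixes notation and gives a verification lemma. Section \ref{s3} relates (UC) to open-loop solvability. Section \ref{s4} proves the feedback theorem, and Section \ref{s5} proves solvability.

\section{Preliminaries}\label{s2}

The index $s\in\{+,-\}$ also stands for the number $\pm1$. For $p=(p_+,p_-)\in\RR^2$ put
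\[
\phi_p(x)=p_+(x^+)^2+p_-(x^-)^2 .
\]
Inequalities between pairs are componentwise, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For stopping times $\tau\le\tau'$ let $\|u\|_{\tau,\tau'}^2=\EE\int_\tau^{\tau'}|u|^2dr$, and let $\|u\|=\|u\|_{t,T}$. The letter $c$ denotes deterministic constants that may change from line to line. Relations between predictable processes hold $d\mathbb P\otimes dt$-a.e., simultaneously for all values of the finite-dimensional arguments.

\begin{assume}\label{A1}
The processes $A,B,C,D,Q,S,R$ are bounded and predictable, $R$ is symmetric, and $G$ is bounded and $\mathcal F_T$-measurable. The fields $E,F$ are predictable, and $|E(t,z)|+|F(t,z)|\le\rho(z)$ for a bounded deterministic $\rho\in L^2(\nu)$.
\end{assume}

This is in force throughout. For finite $\nu$, the last condition just says that $E$ and $F$ are bounded. There is a constant $c_0$ such that solutions of \eqref{state} satisfy
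\begin{equation}\label{sde}
\EE\sup_{\tau\le r\le\tau'}X(r)^2\le c_0\big(\EE X(\tau)^2+\|u\|^2_{\tau,\tau'}\big),
\qquad
\EE\xi^2\le c_0\big(\EE X(T)^2+\|u\|^2\big).
\end{equation}
The first estimate is standard. The second holds because the drift of $X^2$ is at least $-c(X^2+|u|^2)$.

\begin{definition}
A \emph{gain} of Player $k$ is a pair $\Theta_k=(\Theta_k^+,\Theta_k^-)$ of $\Pi_k$-valued predictable processes with $\int_0^T|\Theta_k|^2dr<\infty$ a.s. It generates the $\Pi_k$-valued control $u_k(r)=\Theta_k[X(r-)]$, where $\Theta_k[x]=\Theta_k^+x^++\Theta_k^-x^-$. The gain is \emph{admissible} if this control is square integrable for every initial pair $(t,\xi)$ and every control of the opponent in $\cU^t_{3-k}$.
\end{definition}

Suppose that, from a stopping time $\tau$ with $\EE X(\tau)^2<\infty$, each player uses either a gain or a square-integrable control. Let $\Theta$ collect the gains in use, and define the \emph{localizing times}
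\[
\tau_j=\inf\Big\{r\ge\tau:\int_\tau^r|\Theta|^2\ge j\Big\}\wedge T .
\]
Almost surely $\tau_j=T$ for large $j$. The coefficients of \eqref{state} are Lipschitz in $x$ with constant $c(1+|\Theta|)$. Picard iteration with the weight $\exp(-c\int_\tau^r(1+|\Theta|^2))$ therefore gives a unique solution, and $\|u\|_{\tau,\tau_j}<\infty$. The same weighted estimate shows that $u$ is continuous in $\|\cdot\|_{\tau,\tau_j}$ under pointwise convergence of gains dominated by $|\Theta|$. Bounded gains are admissible. We write $J(t,\xi;u_1,\Theta_2)$, and similar expressions, for the resulting payoffs.

An \emph{It\^o pair} is a c\`adl\`ag adapted process $P=(P_+,P_-)$ with $\EE\sup_t|P(t)|^2<\infty$ and
\[
dP_s=-f_s\,dt+\Lambda_s^\top dW+\int_{U_0}\Gamma_s(z)\,\widetilde N(dt,dz),\qquad s=\pm .
\]
Here $\EE\int_0^T|f_s|\,dt<\infty$, and $\zeta_s=(\Lambda_s,\Gamma_s)$ belongs to the Hilbert space $\mathbb H$ of predictable square-integrable processes with values in $\RR^d\times L^2(\nu)$. Put $V^P(t,x)=\phi_{P(t)}(x)$. Inside generators, $P$ means $P(t-)$, and $q(z)=P(t-)+\Gamma(t,z)$ is the \emph{post-jump value}.

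If several It\^o pairs take values jointly in a closed set, then so do their post-jump values, $d\mathbb P\otimes dt\otimes\nu$-a.e. Indeed, the predictable set on which this fails contains no atom of $N$, so it is null by the compensation formula. We use this fact without further mention.

For $sx\ge0$ define
\begin{equation}\label{ham}
\cH_s^P(x,u)=\ell+2P_sxb+P_s|\sigma|^2+2x\Lambda_s^\top\sigma
+\int_{U_0}\big[\phi_q(x+\gamma)-q_sx^2-2P_sx\gamma\big]\,d\nu,
\end{equation}
with $\ell,b,\sigma,\gamma$ evaluated at $(x,u)$. The integrand equals
\begin{equation}\label{integrand}
2\Gamma_sx\gamma+q_s\gamma^2+(q_{-s}-q_s)\big((sx+s\gamma)^-\big)^2,
\end{equation}
and $(sx+s\gamma)^-\le|\gamma|$. Hence $\cH_s^P$ is finite, continuous and positively $2$-homogeneous in $(x,u)$. For bounded $(x,u)$ it is uniformly Lipschitz in $(P,\Lambda,\Gamma)$. Also,
\begin{equation}\label{rec}
\cH_s^P(0,v)=v^\top Rv+P_s|D^\top v|^2+\int_{U_0}\phi_q(F^\top v)\,d\nu
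\end{equation}
is nondecreasing in the It\^o pair $P$.

Set $\cD_s^P=\cH_s^P-f_sx^2$. Let $\cD^P$ be $\cD_+^P$ for $x>0$ and $\cD_-^P$ for $x\le0$. A $2$-homogeneous inequality for $\cD_s^P$ that holds at $x=s$ extends to $sx>0$ by scaling, and to $x=0$ by continuity.

\begin{lemma}\label{ito}
Let $P$ be an It\^o pair, let $(X,u)$ be a state--control pair, and let $\tau\le\tau'$ be stopping times. Assume one of the following:
\begin{itemize}
\item $P$ is bounded and $\EE X(\tau)^2+\|u\|_{\tau,\tau'}^2<\infty$;
\item $(X,u)$ is generated by bounded gains from an initial pair.
\end{itemize}
If $g$ is $d\mathbb P\otimes dr$-integrable and $\cD^P(X,u)\ge g$ on $(\tau,\tau']$, then
\[
\EE\Big[V^P(\tau',X(\tau'))+\int_\tau^{\tau'}\ell(X,u)\,dr\Big]\ge\EE\Big[V^P(\tau,X(\tau))+\int_\tau^{\tau'}g\,dr\Big].
\]
The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
It\^o's formula holds for $(x^+)^2$ and $(x^-)^2$ with second derivatives $2\cdot\mathbf 1_{x>0}$ and $2\cdot\mathbf 1_{x\le0}$. To see this, approximate these step functions boundedly and pointwise by continuous functions, integrate twice, and pass to the limit. By the product rule,
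\[
V^P(r,X(r))+\int_\tau^r(\ell-\cD^P)(X,u)\,dr'
\]
is a local martingale. In both cases $\sup_r|V^P(r,X(r))|$ and $\int|\ell|$ are integrable; in the second case this is because $\sup_r|X(r)|$ has moments of all orders. Localization and dominated convergence finish the proof.
\end{proof}

To turn inequalities between expectations into inequalities between c\`adl\`ag processes, we will take $\xi=s\mathbf 1_{\Omega_0}$ with $\Omega_0\in\mathcal F_t$ arbitrary, and then use right-continuity.

\section{Open-loop solvability and uniform coercivity}\label{s3}

A pair $u^*\in\cU_1^t\times\cU_2^t$ is an \emph{open-loop saddle point} at $(t,\xi)$ if
\[
J(t,\xi;u_1^*,u_2)\le J(t,\xi;u_1^*,u_2^*)\le J(t,\xi;u_1,u_2^*)\qquad\text{for all }(u_1,u_2)\in\cU_1^t\times\cU_2^t .
\]

\begin{assume}[UC]
There is $\delta>0$ such that, for all $u_1\in\cU_1^0$ and $u_2\in\cU_2^0$,
\begin{equation}\label{UC}
J(0,0;u_1,0)\ge\delta\|u_1\|^2,\qquad J(0,0;0,u_2)\le-\delta\|u_2\|^2 .
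\end{equation}
\end{assume}

We say that (UCC) holds if both cones are convex and (UC) holds with each $\Pi_k$ replaced by its linear span. The uniform convexity--concavity condition of \cite{TLX} asks for \eqref{UC} on the whole spaces $\RR^{d_k}$, so it implies (UCC).

We use the following case of \cite[Chapter VI, Propositions 1.5 and 2.2]{ET}, and call it the \emph{minimax theorem}. Consider a continuous function on a product of two nonempty closed convex subsets of Hilbert spaces. If it is strongly convex in the first variable and strongly concave in the second, then it has exactly one saddle point.

\begin{proposition}\label{ol}
\begin{enumerate}
\item[(i)] If an open-loop saddle point exists at some $(0,x)$, then \eqref{UC} holds with $\delta=0$.
\item[(ii)] Under (UC) there is $K$ such that, for all initial pairs and all $u_k\in\cU_k^t$,
\[
J(t,\xi;u_1,0)\ge\tfrac\delta2\|u_1\|^2-K\EE\xi^2,\qquad
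J(t,\xi;0,u_2)\le K\EE\xi^2-\tfrac\delta2\|u_2\|^2 .
\]
\item[(iii)] Under (UCC), $J(t,\xi;\cdot,\cdot)$ is strongly convex--concave on $\cU_1^t\times\cU_2^t$, and it has exactly one open-loop saddle point.
\end{enumerate}
\end{proposition}

\begin{proof}
The functional $J$ is a bounded quadratic form in $(\xi,u)$. For (i), divide $J(0,x;\lambda u_1,u_2^*)\ge J(0,x;u^*)$ by $\lambda^2$ and let $\lambda\to\infty$. Player 2 is treated in the same way.

Extending controls by zero on $[0,t]$ shows that \eqref{UC} holds at every initial time. Now (ii) follows by expanding the form and applying Young's inequality. In (iii), the difference of two elements of $\cU_k^t$ takes values in the span of $\Pi_k$. This gives strong convexity--concavity, and the minimax theorem applies (compare \cite[Theorem 3.1]{TLX}).
\end{proof}

The next example shows that (UC) does not imply convexity, even for convex cones.

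\begin{example}\label{ex}
Let $T=d=\nu(U_0)=1$ and $\Pi_1=\Pi_2=[0,\infty)$. Take any bounded predictable $R_{12}$, any $\mathcal F_1$-measurable $G$ with $10\le G\le11$, and
\[
dX=(u_1+u_2)\,dr+u_2\,dW+\int_{U_0}u_2\,\widetilde N(dr,dz),\qquad
\ell=u_1^2+2R_{12}u_1u_2-100u_2^2-10x^2 .
\]
If $\xi=0$ and $u_2=0$, then $X$ is nonnegative and nondecreasing, so $J(0,0;u_1,0)\ge\|u_1\|^2$. If $u_1=0$, then $\EE X(1)^2\le3\EE\xi^2+9\|u_2\|^2$, so
\begin{equation}\label{33}
J(t,\xi;0,u_2)\le33\,\EE\xi^2-\|u_2\|^2 .
\end{equation}
Thus (UC) holds. However, $\cos\pi r$ is a difference of two elements of $\cU_1^0$, and
\[
J(0,0;\cos\pi r,0)=\tfrac12\big(1-10/\pi^2\big)<0 .
\]
Hence $J$ is not convex in $u_1$. The conditions $Q\ge0$ and \eqref{dec} fail as well.
\end{example}

\section{Stochastic Riccati equations and saddle points}\label{s4}

Put $H_s^P(v)=\cH_s^P(s,v)$. The IESREJs are the system
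\begin{equation}\label{ric}
\left\{\begin{aligned}
dP_s&=-\sup_{v_2\in\Pi_2}\inf_{v_1\in\Pi_1}H_s^P(v_1,v_2)\,dt+\Lambda_s^\top dW+\int_{U_0}\Gamma_s(z)\,\widetilde N(dt,dz),\\
P_s(T)&=G,\qquad s=\pm .
\end{aligned}\right.
\end{equation}
For $d=1$, $S=0$ and finite $\nu$, this is the system of \cite{TLX} with $(P_1,P_2)=(P_+,P_-)$.

\begin{definition}
A \emph{solution} of \eqref{ric} is a bounded It\^o pair that satisfies it. A solution is \emph{confined} if, for every initial pair,
\[
\inf_{u_1\in\cU_1^t}J(t,\xi;u_1,0)\le\EE V^P(t,\xi)\le\sup_{u_2\in\cU_2^t}J(t,\xi;0,u_2).
\]
Bounded It\^o pairs $\lP,\uP$ are \emph{barriers} with constant $\kappa>0$ if $\lP_s(T)=G-\kappa$, $\uP_s(T)=G+\kappa$, and
\begin{equation}\label{bar}
\cD_s^{\lP}(x,v_1,0)\ge\kappa|v_1|^2,\qquad \cD_s^{\uP}(x,0,v_2)\le-\kappa|v_2|^2\qquad(sx\ge0,\ v_k\in\Pi_k).
\end{equation}
\end{definition}

Under (UC), barriers exist by Proposition \ref{exist}. The proof of that proposition uses nothing from this section except the following estimates. Write $\Pi_k^n=\{v\in\Pi_k:|v|\le n\}$ for $0\le n\le\infty$, and
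\[
\mu_s=1+|\Lambda_s|+\int_{U_0}|\Gamma_s|\rho\,d\nu\le c(1+|\zeta_s|).
\]

\begin{proposition}\label{Hprop}
Suppose that $|P_\pm|\le K$ and $|q_\pm|\le K$. The following statements hold pointwise in $(\omega,t)$, with constants depending only on the data, $K$, $\kappa$ and, where indicated, $\eta$.
\begin{enumerate}
\item[(i)] We have $|H_s^P(0)|\le c\mu_s$. For every $\eta>0$,
\[
|H_s^P(v)-\cH_s^P(0,v)|\le\eta|v|^2+c_\eta\mu_s^2 .
\]
\item[(ii)] Suppose also that, for some $\kappa>0$,
\begin{equation}\label{coer}
\cH_s^P(0,v_1,0)\ge\kappa|v_1|^2,\qquad\cH_s^P(0,0,v_2)\le-\kappa|v_2|^2\qquad(v_k\in\Pi_k).
\end{equation}
Then, for $0\le n,m\le\infty$, the extrema in $\max_{v_2\in\Pi_2^m}\min_{v_1\in\Pi_1^n}H_s^P$ are attained, and this number is at most $c\mu_s^2$ in absolute value. The maximizers satisfy $|v_2|\le c\mu_s$. For given $v_2$, the minimizers satisfy $|v_1|\le c(\mu_s+|v_2|)$. Both can be selected predictably. The same holds with the roles of the players interchanged.
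\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{integrand} and the elementary bound $|((1+w)^-)^2-(w^-)^2|\le\min\{w^2,2|w|\}$. They give
\[
|H_s^P(v)-\cH_s^P(0,v)|\le c\mu_s(1+|v|)+c\int_{U_0}\min\{\rho^2(1+|v|)^2,\ \rho(1+|v|)\}\,d\nu .
\]
The last integral is deterministic and locally bounded. It is $o(|v|^2)$ as $|v|\to\infty$, by dominated convergence. This proves (i).

By \eqref{rec}, $|\cH_s^P(0,v)-\cH_s^P(0,v')|\le c|v-v'|(|v|+|v'|)$. Together with (i), \eqref{coer} and Young's inequality, this yields, on $\Pi_1\times\Pi_2$,
\[
\tfrac\kappa2|v_1|^2-c|v_2|^2-c\mu_s^2\le H_s^P(v_1,v_2)\le c|v_1|^2-\tfrac\kappa2|v_2|^2+c\mu_s^2 .
\]
Comparison with $v_1=0$ shows that minimizers exist and obey the stated bound. Hence $g(v_2)=\min_{v_1\in\Pi_1^n}H_s^P(v_1,v_2)$ is continuous. Moreover,
\[
g(0)\ge-c\mu_s^2,\qquad g(v_2)\le-\tfrac\kappa2|v_2|^2+c\mu_s^2 .
\]
The claims about the maximum follow. Predictable selections exist because the argmin of a Carath\'eodory integrand over a closed set is a measurable closed-valued map \cite[Theorem 14.37]{RW}.
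\end{proof}

\begin{lemma}\label{sep}
Let $P$ be a confined solution, let $\lP,\uP$ be any barriers with constant $\kappa$, and put $\kappa'=\kappa/c_0$. Then $P$ satisfies \eqref{coer}, and
\[
\lP_s+\kappa'\le P_s\le\uP_s-\kappa',\qquad \lP_s+2\kappa'\le\uP_{-s}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{ito}, \eqref{bar} and \eqref{sde},
\[
J(t,\xi;u_1,0)\ge\EE V^{\lP}(t,\xi)+\kappa\big(\|u_1\|^2+\EE X(T)^2\big)\ge\EE V^{\lP}(t,\xi)+\kappa'\EE\xi^2 .
\]
Likewise $J(t,\xi;0,u_2)\le\EE V^{\uP}(t,\xi)-\kappa'\EE\xi^2$. Confinement now gives the bounds on $P_s$. The identity $J(t,\xi;0,0)=J(t,-\xi;0,0)$ gives the last inequality. Finally, \eqref{coer} follows from \eqref{bar} at $x=0$ and the monotonicity of \eqref{rec}.
\end{proof}

Let (UC) hold and let $P$ be a confined solution. Choose predictable selections
\[
\hT_2^s\in\operatorname*{arg\,max}_{v_2\in\Pi_2}\ \min_{v_1\in\Pi_1}H_s^P,\qquad
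\hT_1^s\in\operatorname*{arg\,min}_{v_1\in\Pi_1}\ \max_{v_2\in\Pi_2}H_s^P .
\]
They are bounded by $c\mu_s$, so they are gains. The \emph{Isaacs condition} is
\begin{equation}\label{isaacs}
\max_{v_2\in\Pi_2}\min_{v_1\in\Pi_1}H_s^P=\min_{v_1\in\Pi_1}\max_{v_2\in\Pi_2}H_s^P,\qquad s=\pm .
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{A1} and (UC) hold. Let $P$ be a confined solution of \eqref{ric}, and let $(t,\xi)$ be an initial pair.
\begin{enumerate}
\item[(i)] The gain $\hT_2$ is admissible, and
\begin{equation}\label{value}
\EE V^P(t,\xi)=\inf_{u_1\in\cU_1^t}J(t,\xi;u_1,\hT_2)=\max_{\Theta_2\ \mathrm{admissible}}\ \inf_{u_1\in\cU_1^t}J(t,\xi;u_1,\Theta_2).
\end{equation}
\item[(ii)] Suppose that \eqref{isaacs} holds. Then $\hT_1$ is admissible too, and the control pair $\widehat u$ generated by $(\hT_1,\hT_2)$ satisfies $\|\widehat u\|^2\le c\,\EE\xi^2$. For all $u_k\in\cU_k^t$,
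\begin{equation}\label{clsaddle}
J(t,\xi;\hT_1,u_2)\le J(t,\xi;\hT_1,\hT_2)=\EE V^P(t,\xi)\le J(t,\xi;u_1,\hT_2).
\end{equation}
\item[(iii)] Suppose that (UCC) holds. Then \eqref{isaacs} holds. The open-loop saddle point $u^*$ has payoff $\EE V^P(t,\xi)$, and with its state $X^*$ it satisfies
\[
u_k^*(r)=\hT_k^+(r)X^*(r-)^++\hT_k^-(r)X^*(r-)^-,\qquad k=1,2.
\]
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Let $\mathcal O$ be the open convex set of all $\mathbf p=(\lp,p,\up)\in(\RR^2)^3$ with $\lp_s<p_s<\up_s$ and $\lp_s<\up_{-s}$ for $s=\pm$. For $\mathbf p\in\mathcal O$ and $0\le\lambda\le1$, put
\[
\alpha_s=p_s-\lp_s,\qquad\beta_s=\up_s-p_s,\qquad
M_s^\lambda(\mathbf p)=p_s+(1-\lambda^2)\frac{\alpha_s\beta_s}{\alpha_s+\lambda^2\beta_s}.
\]
For $\lambda>0$, the M\"obius map $p_s\mapsto M_s^\lambda$ multiplies the ratio $(p_s-\lp_s)/(\up_s-p_s)$ by $\lambda^{-2}$.

\begin{lemma}\label{alg}
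Let $0<\lambda<1$. The function
\[
\Phi(\mathbf p,y_1,y_2)=\phi_p(y_1+\lambda y_2)+(1-\lambda^2)\big[\phi_{\up}(y_2)-\phi_{\lp}(y_1)\big]-\phi_{M^\lambda(\mathbf p)}(\lambda y_1+y_2)
\]
is nonnegative on $\mathcal O\times\RR^2$. For $s=\pm$, it vanishes at
\begin{equation}\label{split}
(y_1,y_2)=\frac{s}{\alpha_s+\lambda^2\beta_s}\,(\lambda\beta_s,\ \alpha_s).
\end{equation}
\end{lemma}

\begin{proof}
Put $x=\lambda y_1+y_2$, $x'=y_1+\lambda y_2$ and $\Psi=\Phi+\phi_{M^\lambda(\mathbf p)}(x)$. We have
\[
x^2-x'^2=(1-\lambda^2)(y_2^2-y_1^2),\qquad
M_s^\lambda\le\min\{\up_s-\lambda^2\beta_s,\ \lp_s+\lambda^{-2}\alpha_s\}.
\]
Changing the signs of $y_1,y_2$ and swapping the indices $\pm$ leaves $\Phi$ unchanged. So two cases suffice.

If $y_1,y_2\ge0$, then
\[
\Psi=p_+x^2+(1-\lambda^2)(\alpha_+y_1^2+\beta_+y_2^2).
\]
The Cauchy--Schwarz inequality gives $\Psi\ge M_+^\lambda x^2$, with equality at \eqref{split}.

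Now let $y_1<0<y_2$. Then $x'<\lambda x$ and $x-\lambda x'=(1-\lambda^2)y_2>0$. If $x'\ge0$, then $x>0$, and $\lp_-<\up_+$ gives
\[
\Psi\ge p_+x'^2+\up_+(x^2-x'^2)\ge(\up_+-\lambda^2\beta_+)x^2\ge M_+^\lambda x^2 .
\]
If $x'<0$, then
\[
\Psi=\lp_-x^2+\alpha_-x'^2+(1-\lambda^2)(\up_+-\lp_-)y_2^2 .
\]
When $x\ge0$, we have $x<(1-\lambda^2)y_2$, so $\Psi\ge\up_+x^2\ge M_+^\lambda x^2$. When $x<0$, we have $\lambda x'<x<0$, so $\Psi\ge(\lp_-+\lambda^{-2}\alpha_-)x^2\ge M_-^\lambda x^2$.
\end{proof}

Fix barriers with constant $\kappa$. By Lemma \ref{sep}, the process $\mathbf P=(\lP,P,\uP)$ and its post-jump values stay in a compact convex subset of $\mathcal O$. The map $M^\lambda(\mathbf p)$ is smooth in $(\lambda,\mathbf p)$ near that set. By It\^o's formula, $P^\lambda=M^\lambda(\mathbf P)$ is a bounded It\^o pair, and
\begin{equation}\label{family}
P^0=\uP,\qquad P^1=P,\qquad P^\lambda\ge P,\qquad |P^\lambda-P^{\lambda'}|\le c|\lambda-\lambda'| .
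\end{equation}
For $0<\lambda<1$, evaluate $\alpha_s,\beta_s$ at $\mathbf P(t-)$ and put
\[
\theta_s=\frac{\lambda(\alpha_s+\beta_s)}{\alpha_s+\lambda^2\beta_s}\in[\lambda,\lambda^{-1}].
\]

\begin{lemma}\label{super}
Let $0<\lambda<1$, and let $f_s$ be the generator of $P_s$. Suppose that $w\in\Pi_1$ and $v_2\in\Pi_2$ satisfy $H_s^P(w,\lambda v_2/\theta_s)\le f_s$. Then $v_1=\lambda\theta_sw$ satisfies
\[
\cD_s^{P^\lambda}(s,v_1,v_2)\le-(1-\lambda^2)\kappa\big(|v_1|^2+|v_2|^2\big).
\]
\end{lemma}

\begin{proof}
Fix $(\omega,t)$ outside a null set. Let $\mathbf p=\mathbf P(t-)$, take $(y_1,y_2)$ from \eqref{split}, and put $\mathbf y=(\mathbf p,y_1,y_2)$. Define the state--control vectors
\[
e_1=(y_1,\theta_sw,0),\qquad e_2=(y_2,0,v_2).
\]
Then $\lambda e_1+e_2=(s,v_1,v_2)$ and $e_1+\lambda e_2=(s\theta_s,\theta_sw,\lambda v_2)$.

Let $-\mathbf f,\boldsymbol\Lambda,\boldsymbol\Gamma$ be the drift, diffusion and jump coefficients of $\mathbf P$. Form the vector, matrix and vector field
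\[
\mathbf b=(-\mathbf f,b(e_1),b(e_2)),\quad
\Sigma=(\boldsymbol\Lambda,\sigma(e_1),\sigma(e_2)),\quad
\mathbf j(z)=(\boldsymbol\Gamma(z),\gamma(e_1,z),\gamma(e_2,z)),
\]
where $\Sigma$ is $d\times8$. The field $\mathbf j$ is bounded and lies in $L^2(\nu)$. For continuous $\varphi$ on $\mathcal O\times\RR^2$ that is smooth near $\mathbf y$, set
\[
\mathcal A\varphi=\nabla\varphi(\mathbf y)\cdot\mathbf b+\tfrac12\operatorname{tr}\big(\Sigma\nabla^2\varphi(\mathbf y)\Sigma^\top\big)
+\int_{U_0}\big[\varphi(\mathbf y+\mathbf j)-\varphi(\mathbf y)-\nabla\varphi(\mathbf y)\cdot\mathbf j\big]\,d\nu .
\]
The numbers $y_1$, $y_2$, $y_1+\lambda y_2$ and $\lambda y_1+y_2$ are nonzero and have sign $s$. Hence each term of $\Phi$ is smooth near $\mathbf y$. By Lemma \ref{alg}, $\Phi$ has a global minimum at $\mathbf y$, so $\mathcal A\Phi\ge0$.

We compute $\mathcal A\Phi$ term by term. The maps $b,\sigma,\gamma$ are linear in $(x,u)$. So by \eqref{ham}, the first three terms give $\cD_s-\ell$ for the corresponding It\^o pair, evaluated at the corresponding combination of $e_1$ and $e_2$. The same is true of the last term, because It\^o's formula gives the coefficients of $P^\lambda$ as
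\[
-f_s^\lambda=\mathcal AM_s^\lambda,\qquad
\Lambda_s^\lambda=\boldsymbol\Lambda\nabla M_s^\lambda(\mathbf p),\qquad
\Gamma^\lambda=M^\lambda(\mathbf p+\boldsymbol\Gamma)-M^\lambda(\mathbf p).
\]
The running costs cancel, since every quadratic form satisfies
\[
\ell(\lambda e_1+e_2)=\ell(e_1+\lambda e_2)+(1-\lambda^2)\big[\ell(e_2)-\ell(e_1)\big].
\]
Thus $\mathcal A\Phi\ge0$ reads
\[
\cD_s^{P^\lambda}(s,v_1,v_2)\le\cD_s^P(e_1+\lambda e_2)+(1-\lambda^2)\big[\cD_s^{\uP}(e_2)-\cD_s^{\lP}(e_1)\big].
\]
The first term on the right equals $\theta_s^2[H_s^P(w,\lambda v_2/\theta_s)-f_s]\le0$. By \eqref{bar}, the bracket is at most $-\kappa(|v_2|^2+\theta_s^2|w|^2)$. Finally, $\theta_s|w|\ge|v_1|$.
\end{proof}

Given any gain $\Theta_2$, let $w^s$ be a predictable minimizer of $H_s^P(\cdot,\lambda\Theta_2^s/\theta_s)$ over $\Pi_1$. The minimum is at most $f_s$, by \eqref{ric}. We call $\Theta_1^s=\lambda\theta_sw^s$ the \emph{$\lambda$-response} to $\Theta_2$. It is a gain, because $|\Theta_1^s|\le c(\mu_s+|\Theta_2^s|)$. By Lemma \ref{super}, the controls generated by $(\Theta_1,\Theta_2)$ satisfy
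\begin{equation}\label{strict}
\cD^{P^\lambda}(X,u)\le-(1-\lambda^2)\kappa|u|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the gain $\hT_2$ guarantees $\EE V^P$.}
Let Player 1 use $u_1\in\cU_1^t$ and Player 2 use $\hT_2$, with localizing times $\tau_j$. Then $\cD^P(X,u)\ge0$. Lemma \ref{ito} and $P\le\uP$ give
\[
\EE V^P(t,\xi)\le\EE\Big[V^{\uP}(\tau_j,X(\tau_j))+\int_t^{\tau_j}\ell(X,u)\,dr\Big].
\]
Write $X=X_1+X_2$, where $X_1$ starts from $0$ with control $(u_1,0)$, and $X_2$ starts from $\xi$ with control $(0,u_2)$. We have $|V^{\uP}(r,x_1+x_2)-V^{\uP}(r,x_2)|\le c|x_1|(|x_1|+|x_2|)$, and a similar bound for $\ell$. Apply these bounds and \eqref{sde}, and then apply Lemma \ref{ito} to $\uP$ and $X_2$. The result is
\[
\EE V^P(t,\xi)\le\EE V^{\uP}(t,\xi)-\kappa\|u_2\|_{t,\tau_j}^2+c\|u_1\|\big(\|u_1\|+(\EE\xi^2)^{1/2}+\|u_2\|_{t,\tau_j}\big).
\]
So $\|u_2\|_{t,\tau_j}$ is bounded in $j$, and $\hT_2$ is admissible. Lemma \ref{ito} on $[t,T]$ now gives
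\[
J(t,\xi;u_1,\hT_2)\ge\EE V^P(t,\xi).
\]

\emph{Step 2: no admissible gain guarantees more.}
Let $\Theta_2$ be admissible and let $0<\lambda_0<1$. Put $\kappa_0=(1-\lambda_0^2)\kappa$ and $a=\EE V^{P^{\lambda_0}}(t,\xi)$. We construct $u_1\in\cU_1^t$ with $J(t,\xi;u_1,\Theta_2)\le a$.

By \eqref{family}, there are $\lambda_0>\lambda_1>\dots>\lambda_n=0$ with $c_0|P^{\lambda_{i+1}}-P^{\lambda_i}|\le\kappa_0/2$. Suppose that $u_1$ has been defined up to a stopping time $T_i$, in such a way that $u=(u_1,\Theta_2[X])$ satisfies
\begin{equation}\label{ind}
\|u\|_{t,T_i}<\infty,\qquad \EE\Big[V^{P^{\lambda_i}}(T_i,X(T_i))+\int_t^{T_i}\ell\,dr\Big]\le a .
\end{equation}
For $i=0$ this holds with $T_0=t$.

If $i<n$, let Player 1 use the $\lambda_i$-response after $T_i$, with localizing times $\tau_j\ge T_i$. Put $\mathcal E_j=\|u\|_{T_i,\tau_j}^2$. By \eqref{strict} and Lemma \ref{ito},
\[
\EE\Big[V^{P^{\lambda_i}}(\tau_j,X(\tau_j))+\int_t^{\tau_j}\ell\,dr\Big]\le a-\kappa_0\mathcal E_j .
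\]
If $\sup_j\mathcal E_j<\infty$, then $u$ is square integrable on $[t,T]$. Letting $j\to\infty$ and using $P^{\lambda_i}_s(T)\ge G$ gives $J\le a$, and the construction ends. Otherwise $\mathcal E_j\to\infty$, and \eqref{sde} gives, for large $j$,
\[
\EE\big(V^{P^{\lambda_{i+1}}}-V^{P^{\lambda_i}}\big)(\tau_j,X(\tau_j))\le\tfrac{\kappa_0}2\big(\EE X(T_i)^2+\mathcal E_j\big)\le\kappa_0\mathcal E_j .
\]
Then \eqref{ind} holds for $i+1$, with $T_{i+1}=\tau_j$ for one such $j$.

If the construction reaches $i=n$, set $u_1=0$ after $T_n$. Then $u_1\in\cU_1^t$, so $u_2$ is square integrable by the admissibility of $\Theta_2$. Since $P^{\lambda_n}=\uP$, Lemma \ref{ito}, \eqref{bar} and \eqref{ind} again give $J\le a$.

Letting $\lambda_0\uparrow1$ yields $\inf_{u_1}J(t,\xi;u_1,\Theta_2)\le\EE V^P(t,\xi)$. With Step 1, this proves (i).

\emph{Step 3: proof of (ii).}
Under \eqref{isaacs},
\[
H_s^P(\hT_1^s,v_2)\le f_s\le H_s^P(v_1,\hT_2^s)\qquad(v_k\in\Pi_k).
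\]
Step 1 with the players interchanged shows that $\hT_1$ is admissible and that $J(t,\xi;\hT_1,u_2)\le\EE V^P(t,\xi)$.

To bound $\widehat u$, let $u^\lambda$ be the control pair generated by the gains $(\lambda\theta_s\hT_1^s,\hT_2^s)$. Let $\tau_j$ be the localizing times of $(\hT_1,\hT_2)$. They serve for every $\lambda$, because $\lambda^2\le\lambda\theta_s\le1$. Lemma \ref{super} with $w=\hT_1^s$ gives \eqref{strict} for $u^\lambda$, while $\cD^P\ge0$ along the same trajectory. Apply Lemma \ref{ito} to $P^\lambda$ and to $P$, subtract, and use $P^\lambda\ge P$:
\[
(1-\lambda^2)\kappa\|u^\lambda\|_{t,\tau_j}^2\le\EE\big(V^{P^\lambda}-V^P\big)(t,\xi)\le c(1-\lambda)\EE\xi^2 .
\]
As $\lambda\uparrow1$, the gains converge to $(\hT_1,\hT_2)$, so $u^\lambda\to\widehat u$ in $\|\cdot\|_{t,\tau_j}$. Letting $j\to\infty$ afterwards gives $\|\widehat u\|^2\le c\,\EE\xi^2$. Since $\cD^P=0$ along $\widehat u$, Lemma \ref{ito} gives the equality in \eqref{clsaddle}.

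\emph{Step 4: proof of (iii).}
Apply Proposition \ref{exist} to the spans of the two cones. It gives barriers with $\lP_+=\lP_-$ and $\uP_+=\uP_-$, for which \eqref{bar} holds on the spans. They are barriers for $\Pi_1,\Pi_2$ as well, so $\lP\le P\le\uP$ by Lemma \ref{sep}.

Since $\lP_+=\lP_-$, the function $H_s^{\lP}$ is a polynomial of degree at most two, with quadratic part $\cH_s^{\lP}(0,\cdot)$. By \eqref{bar} at $x=0$, it is strongly convex in $v_1$ on the span of $\Pi_1$. By \eqref{ham}, $H_s^P-H_s^{\lP}$ is convex, because $\phi_p$ is convex whenever $p\ge0$. Hence $H_s^P$ is strongly convex in $v_1\in\Pi_1$. In the same way it is strongly concave in $v_2\in\Pi_2$. The minimax theorem gives \eqref{isaacs}.

For the open-loop saddle point $u^*$, part (ii) and the saddle inequalities give
\[
\EE V^P(t,\xi)\le J(t,\xi;u_1^*,\hT_2)\le J(t,\xi;u^*)\le J(t,\xi;\hT_1,u_2^*)\le\EE V^P(t,\xi).
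\]
Thus the control that $\hT_2$ generates against $u_1^*$ maximizes $J(t,\xi;u_1^*,\cdot)$. By strict concavity it equals $u_2^*$. The corresponding state is therefore $X^*$, and $u_2^*(r)=\hT_2[X^*(r-)]$. The same argument applies to $u_1^*$.
\end{proof}

\begin{remark}
Part (ii) applies beyond (UCC). Under \eqref{dec}, $H_s^P$ is the sum of a function of $v_1$ and a function of $v_2$, so \eqref{isaacs} holds for arbitrary closed cones. In Example \ref{ex}, \eqref{33} gives $P_\pm\le33$ and $q_\pm\le33$. There $H_s^P$ is strongly convex in $v_1$ and strongly concave in $v_2$. That game therefore has a closed-loop saddle point, although $J$ is not convex in $u_1$.
\end{remark}

\section{Solvability of the IESREJs}\label{s5}

We now show that the solution assumed in Theorem \ref{main} exists and is unique.

\begin{theorem}\label{solv}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(i)] Under (UC), the system \eqref{ric} has exactly one confined solution. It satisfies \eqref{coer} for some $\kappa>0$.
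\item[(ii)] Condition (UC) holds if and only if there is $\varepsilon>0$ with the following property. The system \eqref{ric} has a solution whenever $\Pi_1,\Pi_2$ are replaced by nonempty closed subcones and $R$ is replaced by a symmetric predictable $R'$ with $-\varepsilon I\preceq R'-R\preceq\varepsilon I$.
\end{enumerate}
\end{theorem}

We need a version of Kobylanski's monotone stability argument \cite{Kob}; see \cite{HSX,TLX} for finite $\nu$.

\begin{lemma}\label{mono}
Let $Y^j$ be a monotone sequence of scalar c\`adl\`ag adapted processes with $|Y^j|\le K$, $Y^j(T)=G$ and
\[
dY^j=-f^jdt+(Z^j)^\top dW+\int_{U_0}U^j\,\widetilde N(dt,dz),\qquad (Z^j,U^j)\in\mathbb H .
\]
Suppose that there is $L\ge1$ such that, for every $\eta>0$ and some $c_\eta$,
\[
|f^j|\le c_\eta+L|Z^j|^2+\eta\|U^j\|_\nu^2\qquad\text{for all }j .
\]
Then $(Z^j,U^j)$ converges in $\mathbb H$.
\end{lemma}

\begin{proof}
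We may assume that $Y^j$ increases to a limit $Y$. Put $a=16L$ and $\psi(y)=e^{ay}-1-ay$, so that $\psi''=a\psi'+a^2$. Fix $\eta>0$ with $8\eta\psi'(2K)\le a^2/4$.

Let $y$ be a $[0,2K]$-valued process with coefficients $(f^y,Z^y,U^y)$, and put $w=\psi'(y)\ge0$. It\^o's formula and the bound $\psi''\ge a^2$ on $[0,2K]$ give
\begin{equation}\label{exp}
\EE\int_0^T\Big[\big(8Lw+\tfrac{a^2}2\big)|Z^y|^2+\tfrac{a^2}2\|U^y\|_\nu^2\Big]dt\le\EE\psi(y(T))+\EE\int_0^Tw|f^y|\,dt .
\end{equation}
The choice $y=Y^j+K$ shows that $(Z^j,U^j)$ is bounded in $\mathbb H$. Let $(Z,U)$ be the weak limit of a subsequence.

Next take $y=Y^k-Y^j$ with $k>j$. We have
\[
|Z^k|^2+|Z^j|^2\le2|Z^k-Z^j|^2+6|Z-Z^j|^2+6|Z|^2,
\]
and likewise for $U$. With $h=2c_\eta+6L|Z|^2+6\eta\|U\|_\nu^2$, inequality \eqref{exp} becomes
\begin{align*}
&\EE\int_0^T\Big[\big(6Lw+\tfrac{a^2}2\big)|Z^k-Z^j|^2+\big(\tfrac{a^2}2-2\eta w\big)\|U^k-U^j\|_\nu^2\Big]dt\\
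&\qquad\le\EE\int_0^Tw\big[h+6L|Z-Z^j|^2+6\eta\|U-U^j\|_\nu^2\big]dt .
\end{align*}
Let $k\to\infty$ along the subsequence. The weights on the left are positive, and $w\to\psi'(Y-Y^j)$ boundedly. By weak lower semicontinuity on the left and dominated convergence on the right,
\[
\tfrac{a^2}4\,\|(Z-Z^j,U-U^j)\|_{\mathbb H}^2\le\EE\int_0^T\psi'(Y-Y^j)\,h\,dt .
\]
The right-hand side tends to zero as $j\to\infty$.
\end{proof}

\begin{proposition}\label{exist}
Under Assumption \ref{A1} and (UC), the system \eqref{ric} has a confined solution, and barriers exist. If $\Pi_k=-\Pi_k$ for $k=1,2$, the barriers can be chosen with $\lP_+=\lP_-$ and $\uP_+=\uP_-$.
\end{proposition}

\begin{proof}
\emph{Step 1: truncation and comparison.}
For integers $n,m\ge0$ and $|\varepsilon|\le\delta/2$, consider the system with terminal value $G$ and generators
\[
f_s=\max_{v_2\in\Pi_2^m}\min_{v_1\in\Pi_1^n}\big\{H_s^P(v)+\varepsilon|v|^2\big\}.
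\]
These generators are uniformly Lipschitz in $(P,\Lambda,\Gamma)$ and bounded at the origin. Such a BSDE with bounded terminal value has a unique square-integrable solution \cite[Lemma 2.4]{TL}, \cite[Theorem 2.1]{BBP}. Denote it by $P^{n,m,\varepsilon}$.

Let $n'\le n$, $m'\ge m$ and $\varepsilon'\ge\varepsilon$. Choose a predictable maximizer $\Theta_2^s$ in the generator of $P^{n,m,\varepsilon}$. Then choose a predictable minimizer $\Theta_1^s\in\Pi_1^{n'}$, at $v_2=\Theta_2^s$, in the generator of $P^{n',m',\varepsilon'}$. These gains are bounded. For the control $u$ that they generate, Lemma \ref{ito} gives
\[
\EE V^{P^{n,m,\varepsilon}}(t,\xi)\le J(t,\xi;u)+\varepsilon\|u\|^2\le J(t,\xi;u)+\varepsilon'\|u\|^2\le\EE V^{P^{n',m',\varepsilon'}}(t,\xi).
\]
Hence $P^{n,m,\varepsilon}$ is nonincreasing in $n$ and nondecreasing in $m$ and $\varepsilon$. Taking equal parameters shows that
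\begin{equation}\label{rep}
\EE V^{P^{n,m,\varepsilon}}(t,\xi)=J(t,\xi;u)+\varepsilon\|u\|^2
\end{equation}
for some $u\in\cU_1^t\times\cU_2^t$, with $u_2=0$ if $m=0$ and $u_1=0$ if $n=0$. By Proposition \ref{ol}(ii),
\begin{equation}\label{bounds}
-K\le P^{n,0,-\delta/2}\le P^{n,m,\varepsilon}\le P^{0,m,\delta/2}\le K .
\end{equation}

\emph{Step 2: coercivity of the Hamiltonians.}
In this step write $P^n=P^{n,0,-\delta/2}$, with associated quantities $f_s^n,\zeta_s^n,\mu_s^n$. By Proposition \ref{Hprop}(i), $f_s^n\le H_s^{P^n}(0)\le c(1+|\zeta_s^n|)$. It\^o's formula for $(P_s^n+K)^2$ gives
\[
\|\zeta_s^n\|_{\mathbb H}^2\le4K^2+2\EE\int_0^T(P_s^n+K)f_s^n\,dt\le c+c\|\zeta_s^n\|_{\mathbb H}.
\]
So $\zeta_s^n$ is bounded in $\mathbb H$. The one-sided bound on $f_s^n$ and $|\EE\int_0^Tf_s^ndt|\le2K$ then show that $\EE\int_0^T|f_s^n|\,dt$ is bounded in $n$.

Fix a unit vector $e\in\Pi_1$, and put $g_n=\cH_s^{P^n}(0,e,0)-\delta/2$. Testing the minimum with $v_1=ne$ and using Proposition \ref{Hprop}(i), we obtain
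\[
f_s^n\le n^2(g_n+\eta)+c_\eta(\mu_s^n)^2\qquad\text{for every }\eta>0 .
\]
Therefore $\EE\int_0^Tg_n^-\,dt\to0$. But $g_n$ is nonincreasing in $n$, by the monotonicity of \eqref{rec}. Hence $g_n\ge0$ for every $n$. Letting $e$ run through a countable dense set of unit vectors in $\Pi_1$ gives
\[
\cH_s^{P^n}(0,v_1,0)\ge\tfrac\delta2|v_1|^2\qquad(v_1\in\Pi_1).
\]
The symmetric argument applies to $P^{0,m,\delta/2}$. By \eqref{bounds} and the monotonicity of \eqref{rec}, every $P^{n,m}:=P^{n,m,0}$ satisfies \eqref{coer} with $\kappa=\delta/2$.

\emph{Step 3: passage to the limit.}
Fix $m$, and consider the decreasing sequence $P^{n,m}$. By Proposition \ref{Hprop}(ii), its generators are bounded in absolute value by $c\mu_s^2$, uniformly in $n$ and $m$. Since $|\Gamma_s|\le2K$, for every $\vartheta>0$ we have
\[
\int_{U_0}|\Gamma_s|\rho\,d\nu\le\frac{2K}{\vartheta}\|\rho\|_\nu^2+\|\Gamma_s\|_\nu\,\|\rho\mathbf 1_{\rho\le\vartheta}\|_\nu ,
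\]
and the last factor tends to zero with $\vartheta$. So Lemma \ref{mono} applies to each component, and $\zeta_s^{n,m}$ converges in $\mathbb H$.

Pass to a subsequence along which $(P^{n,m},\zeta^{n,m})$ converges for a.e.\ $(\omega,t)$. At such a point the Hamiltonians converge locally uniformly in $v$. The limit therefore satisfies \eqref{coer}, and the bound $K$ persists for the limit and its post-jump value. The numbers $\mu_s^{n,m}$ are bounded in $n$ at this point.

By Proposition \ref{Hprop}(ii), all maximizers lie in one ball, and the minimizers for $v_2$ in that ball lie in another. This includes the limiting problem. On these balls the truncation $|v_1|\le n$ is inactive for large $n$. Hence the generators converge a.e.\ to the max--min of the limiting Hamiltonian over $\Pi_2^m$ and $\Pi_1$.

The generators are dominated by $c(1+|\zeta_s^{n,m}|^2)$, which converges in $L^1$. So they converge in $L^1$ as well. The stochastic integrals converge uniformly in probability, by Doob's inequality. The limit is thus an It\^o pair $P^{\infty,m}$ that solves \eqref{ric} with $\Pi_2^m$ in place of $\Pi_2$. It is bounded by $K$ and satisfies \eqref{coer} with $\kappa=\delta/2$.

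The sequence $P^{\infty,m}$ increases in $m$. Proposition \ref{Hprop}(ii) covers $n=\infty$, so the same argument applies as $m\to\infty$, with the truncation $|v_2|\le m$ eventually inactive. It gives a solution $P$ of \eqref{ric}. Finally, $P^{n,0}\le P^{n,m}\le P^{0,m}$ and \eqref{rep} show that each $P^{n,m}$ satisfies the confinement inequalities. Hence so does $P$.

\emph{Step 4: barriers.}
Let $\kappa=\delta/(2+2c_0)$. Consider the cones $(\Pi_1,\{0\})$ with the weights $R-\kappa I$ and $G-\kappa$. By \eqref{sde}, they satisfy (UC) with constant $\delta/2$. Steps 1--3 give a solution $\lP$ for these data. Its generator is $\min_{v_1\in\Pi_1}\{H_s^{\lP}(v_1,0)-\kappa|v_1|^2\}$, which gives the first inequality in \eqref{bar}. The cones $(\{0\},\Pi_2)$ with the weights $R+\kappa I$ and $G+\kappa$ give $\uP$.

Swapping the two components of $P$ turns $H_s^P(v)$ into $H_{-s}^P(-v)$. For symmetric cones, the swapped pair therefore solves the same truncated system. By uniqueness the two components coincide, and this passes to the limit.
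\end{proof}

\begin{proof}[Proof of Theorem \ref{solv}]
(i) Existence is Proposition \ref{exist}, and \eqref{coer} follows from Lemma \ref{sep}. The last expression in \eqref{value} does not involve $P$. So two confined solutions give the same value of $\EE V^P(t,\xi)$ for every initial pair, and they are indistinguishable.

(ii) Suppose that (UC) holds. Then it holds with constant $\delta/2$ for all closed subcones and all $R'$ within $\varepsilon=\delta/2$ of $R$. Part (i) gives a solution in each case.

Conversely, let $P$ be a solution for the cones $(\Pi_1,\{0\})$ and the weight $R-\varepsilon I$. Computed with the original weight $R$, it satisfies $\cD^P(x,u_1,0)\ge\varepsilon|u_1|^2$ for all $x\in\RR$ and $u_1\in\Pi_1$. Lemma \ref{ito} with $\xi=0$ gives $J(0,0;u_1,0)\ge\varepsilon\|u_1\|^2$. The cones $(\{0\},\Pi_2)$ with the weight $R+\varepsilon I$ give the second inequality in \eqref{UC}.
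\end{proof}

\begin{remark}
As shown in \cite[Section 4]{TLX}, the hypotheses of that paper imply uniform convexity--concavity, and hence (UCC). Under \eqref{dec}, the truncations used there agree with $P^{n,m}$, so the solution in \cite[Theorem 5.1]{TLX} is the confined one. Its positivity also follows from confinement. Indeed, if $S=0$, $Q\ge0$, $R_{11}\succeq\underline\delta I$ and $G\ge\underline\delta>0$, then \eqref{sde} gives $P_\pm\ge\underline\delta/c_0$.
\end{remark}

\begin{remark}
The constant $\delta$ in (UC) cannot be allowed to vanish. Take $\Pi_1=[0,\infty)$, $\Pi_2=\{0\}$, $dX=u_1\,dr$, $\ell=0$ and $G=1$. Then \eqref{UC} holds with $\delta=0$, and $H_-^P(v_1)=-2P_-v_1$. A solution would need $P_-\le0$ a.e.\ and $f_-=0$. But $f_-=0$ forces $P_-\equiv1$, so there is no solution.

Theorem \ref{solv} does not assert that (UC) is necessary for the solvability of one fixed system. Nor does it assert uniqueness among solutions that are not confined.
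\end{remark}

\end{document}
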